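# Exact convergence rates of fixed-shift quasi-Newton methods for nonlinear eigenvalue problems with a generic single Jordan chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarlebring, Koskela and Mele showed that residual inverse iteration and their quasi-Newton method QN2 have the same linear convergence factor for the nonlinear eigenvalue problem $M(\lambda)v=0$. Their analysis assumes convergence and gives no rate at a defective eigenvalue. We consider an eigenvalue of geometric multiplicity one and any algebraic multiplicity $m\ge2$, under one generic condition on $M$ and one on the starting vector. We prove that residual inverse iteration, with the nearest root chosen in each step, converges for every shift $\sigma\ne\lambda$ sufficiently close to $\lambda$. The error after $k$ steps has exact order $k^{-1/(m-1)}$, and we determine the leading constant. For $m\ge 3$ this is slower than the order $1/k$ known for linear problems. QN2 obeys the same law, apart from a null set of values of one parameter if $m=2$ and thin sectors of shifts if $m\ge3$. We also show that with two Jordan chains, residual inverse iteration can fail for all nearby shifts and almost all starting vectors.

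## 1. Introduction

A Newton-type method becomes much cheaper per step when one factorization is reused throughout the iteration. At a regular solution the price is linear instead of quadratic convergence. This paper determines the price at a defective eigenvalue of the nonlinear eigenvalue problem (NEP)
$$M(\lambda)v=0,\qquad v\neq0,$$
where $M:\Omega\to\mathbb C^{n\times n}$ is holomorphic on a domain $\Omega$ and $\det M\not\equiv0$.

We study three methods from the work of Jarlebring, Koskela and Mele [5]. Fix a normalization vector $c$, a starting vector $x_0$ with $c^Hx_0=1$, and a shift $\sigma=\mu_0$. The iterates satisfy
$$
\begin{bmatrix}M(\sigma)&q_k\\ c^H&0\end{bmatrix}
\begin{bmatrix}x_{k+1}-x_k\\ \mu_{k+1}-\mu_k\end{bmatrix}
=-\begin{bmatrix}M(\mu_k)x_k\\0\end{bmatrix},
\qquad
q_k=\begin{cases}M'(\sigma)x_0&\text{(QN1)},\\ M'(\mu_k)x_k&\text{(QN2)},\\ M[\mu_{k+1},\mu_k]x_k&\text{(QN3)},\end{cases}
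\tag{1.1}
$$
where $M[\cdot,\cdot]$ is a divided difference. As shown in [5], QN3 is Neumaier's residual inverse iteration [10], in which $\mu_{k+1}$ is a zero of $z\mapsto c^HM(\sigma)^{-1}M(z)x_k$. We always take a zero nearest to $\mu_k$, with ties broken arbitrarily.

The main convergence results of [5] (Theorems 3.1 and 3.2 and Corollary 3.3 there) assume that the iterates converge. They give the linearized error recursions and show that QN2 and QN3 have the same convergence factor. At a defective eigenvalue the linearization has the eigenvalue one. It then neither establishes convergence nor provides a rate.

We settle both questions under the following assumptions.

**(A1)** The eigenvalue $\lambda$ has geometric multiplicity one and algebraic multiplicity $m\ge2$. Its right and left eigenvectors are $v$ and $u$, and $c^Hv=1$.

Under (A1), a vector $v_1$ and a number $a\neq0$ are determined by
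$$
M(\lambda)v_1+M'(\lambda)v=0,\quad c^Hv_1=0,\qquad
M(z)^{-1}=\frac{vu^H}{a(z-\lambda)^m}+O(|z-\lambda|^{1-m}).
$$

**(A2)** $\kappa:=u^HM'(\lambda)v_1\neq0$.

**(A3)** $\tau:=u^HM'(\lambda)x_0\neq0$.

For $n\ge 2$, conditions (A2) and (A3) are generic (Remark 4.2). In particular, $x_0$ need not be close to $v$. We write $h=|\sigma-\lambda|$, and $X\asymp Y$ means that $X/Y$ lies between two positive constants. For sufficiently small $h>0$, and in exact arithmetic, we obtain the following results.

- Under (A1)–(A3), QN3 converges, and
$$
|\mu_k-\lambda|\asymp\frac{h}{(1+kh^{m-2})^{1/(m-1)}},\qquad
\lim_{k\to\infty}k(\mu_k-\lambda)^{m-1}=\frac{u^HM(\sigma)v_1}{(m-1)a}.
$$
The first relation is uniform in $k$ and $\sigma$ (Section 3.2).
- Both relations also hold for QN2 if we exclude a null set of real values of $\kappa/a$ when $m=2$, and $m-2$ arbitrarily thin sectors of shifts when $m\geq3$. The equivalence of QN2 and QN3 thus extends to these eigenvalues, including the leading constant (Section 3.2).
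- Outside thin sectors of shifts, QN1 has the same exponent, but it needs more iterations by a factor of order $1/h$ (Sections 3.3 and 4.1).
- At simple and semisimple eigenvalues, the hypothesis that QN2 and QN3 converge can be replaced by a generic condition on $c$ and $x_0$ (Section 3.4).
- Examples show that (A2), geometric multiplicity one, and the restriction on the shift for QN2 cannot be omitted (Section 4.2).

Local linear convergence of residual inverse iteration at a simple eigenvalue goes back to Neumaier [10]. Besides [5], the closest earlier work is that of Jarlebring and Michiels [6]. They derived the convergence factor and showed that it is generically one at a double eigenvalue that is not semisimple. They also showed that behavior as in the simple case can be expected at a semisimple double eigenvalue. Effenberger and Kressner [3] bounded the factor for Hermitian problems. Kressner, Liu, Roman, Shao and Shao [7] recently proved linear convergence of a contour integral extension of the method, assuming simple eigenvalues.

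For methods that update the shift, Szyld and Xue [11] proved at least quadratic convergence at semisimple eigenvalues and, in general, linear convergence at defective ones. Jarlebring [4] discusses Broyden's method in the presence of Jordan chains. Decker and Kelley [2] proved sublinear convergence of the chord method at singular roots, which is the precedent for our result on QN1. For linear problems, the order $1/k$ of inverse iteration at a Jordan block is classical. We know of no earlier convergence proof or rate for QN2 or QN3 at a defective eigenvalue of a general NEP.

Two of our tools are standard: the reduction of an NEP by a bordered matrix [1], and the use of a coordinate in which an iteration near a parabolic fixed point is almost a translation [9, §10]. Most of the work lies in following the iteration from its actual starting point $(\sigma,x_0)$, uniformly as $\sigma\to\lambda$.

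## 2. Scalar reformulations of the quasi-Newton methods

In all proofs we translate the variable so that $\lambda=0$. Unless stated otherwise, implied constants are independent of $\sigma$ and $k$, and $h$ is sufficiently small. We write $\zeta=\mu/\sigma$ and $\zeta_k=\mu_k/\sigma$. In this section (A1) is assumed.

### 2.1. A bordered form of the resolvent

Choose $e$ with $u^He=1$. The matrix on the left below is invertible at $z=0$, so
$$
\begin{bmatrix}M(z)&e\\c^H&0\end{bmatrix}^{-1}=\begin{bmatrix}G(z)&V(z)\\ \ell(z)&-f(z)\end{bmatrix}
$$
defines holomorphic functions near $0$, with $\ell$ a row vector. They satisfy
$$
MV=fe,\quad \ell M=fc^H,\quad c^HV=\ell e=1,\quad GM=I-Vc^H,\quad Ge=0,\quad c^HG=0. \tag{2.1}
$$
By Cramer's rule, $f$ has a zero of order $m$ at $0$. From (2.1) we get $M^{-1}=G+V\ell/f$, and
$$V(0)=v,\qquad V'(0)=v_1,\qquad \ell(0)=u^H,\qquad f(z)=az^m(1+O(z)).$$

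Put $b=\frac12u^HM''(0)v$. Comparing the coefficients of $z$ and $z^2$ in $u^HM(z)V(z)=f(z)$ gives
$$
u^HM'(0)v=0,\qquad \kappa=a-b\ \text{ if } m=2,\qquad \kappa=-b\ \text{ if } m\ge3. \tag{2.2}
$$

### 2.2. One step of QN2 and QN3

Consider a step from $(\mu,x)$ to $(\mu_+,x_+)$ and set $\Delta=\mu_+-\mu$. Let $\hat\mu=\mu$ for QN2 and $\hat\mu=\mu_+$ for QN3, and put $D=M[\hat\mu,\mu]$. Since $c^HM(\sigma)^{-1}=\ell(\sigma)/f(\sigma)$, the system (1.1) is equivalent to
$$
\varphi(\Delta):=\ell(\sigma)(M(\mu)+\Delta D)x=0,\qquad x_+=x-G(\sigma)(M(\mu)+\Delta D)x. \tag{2.3}
$$
For QN2 the function $\varphi$ is affine. For both methods, the step is therefore a zero of $\varphi$ of least modulus.

We describe the vector iterates by $y=x-V(\mu)$ and $y_+=x_+-V(\mu_+)$. Note that $c^Hy=0$.

**Lemma 2.1 (One step).** *Fix $R$ and let $|\mu|,|\mu+\Delta|\le Rh$. Then*
$$
\varphi(\Delta)=f(\mu)+O(|\mu-\sigma|\|y\|)+\Delta\Big(f[\mu,\sigma]+(\hat\mu-\sigma)(b+O(h))+O(\|y\|)\Big), \tag{2.4}
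$$
*where the factor multiplying $\Delta$ is $\ell(\sigma)Dx$. Moreover,*
$$
\|y_+\|\le C(|\mu-\sigma|+|\Delta|)(\|y\|+|\Delta|). \tag{2.5}
$$

*Proof.* By (2.1) we have $\ell(\sigma)M(\sigma)y=0$, so
$$\ell(\sigma)M(\mu)x=f(\mu)+\ell(\sigma)(M(\mu)-M(\sigma))y.$$
The function $g(z)=\ell(\sigma)M(z)V(\mu)$ agrees with $f$ at $z=\mu$ and at $z=\sigma$. Hence $g[\mu,\sigma]=f[\mu,\sigma]$, which by continuity also holds if $\mu=\sigma$. Therefore
$$\ell(\sigma)DV(\mu)=g[\mu,\hat\mu]=f[\mu,\sigma]+(\hat\mu-\sigma)g[\mu,\hat\mu,\sigma].$$
The last divided difference is $b+O(h)$, and (2.4) follows.

The identities (2.1) also give $y=G(\sigma)M(\sigma)y$, $G(\sigma)M(\mu)V(\mu)=0$ and
$$V(\mu)-V(\mu_+)=\Delta\, G(\mu_+)M[\mu_+,\mu]V(\mu).$$
Inserting them in (2.3) yields
$$
y_+=G(\sigma)\big(M(\sigma)-M(\mu)-\Delta D\big)y+\Delta\big(G(\mu_+)M[\mu_+,\mu]-G(\sigma)D\big)V(\mu).
$$
Both expressions in large parentheses are $O(|\mu-\sigma|+|\Delta|)$, which proves (2.5). ∎

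### 2.3. A coordinate in which the step is a translation

Assume now also (A2), and set
$$\varepsilon=a(\sigma-\lambda)^{m-2}/\kappa.$$
We construct a function $\Psi$ such that $\Psi(\zeta_k)$ eventually increases by about $\varepsilon$ in each step.

For $m=2$, let $\Psi(\zeta)=1/\zeta$, with inverse $Z(t)=1/t$. For $m\geq3$, let
$$
\Psi(\zeta)=Q(1/\zeta),\qquad Q(z)=\frac{z^{m-1}}{m-1}-\frac{z^{m-2}}{m-2}+\frac1{(m-1)(m-2)}.
$$
Then $\Psi(1)=0$ and $\Psi'(\zeta)=(\zeta-1)/\zeta^m$, so $\Psi$ maps $(0,1)$ bijectively onto $(0,\infty)$. Let $Z$ be the inverse of this restriction. The variable $t$ is taken on the Riemann surface of the logarithm, so $\arg t$ is a real number.

**Lemma 2.2 (Inverse coordinate).** *Let $m\ge3$. Then $Z$ extends holomorphically to $|\arg t|<2\pi$. For $|\arg t|\le3\pi/2$,*
$$
|Z(t)|\asymp(1+|t|)^{-1/(m-1)},\qquad |Z(t)-1|\asymp\min\{1,|t|^{1/2}\}. \tag{2.6}
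$$
*If $w\to0$ with $|\arg w|\le2\pi/3$, then $1-w=Z(t)$ for some $t$ with $|t|\sim|w|^2/2$ and $\arg t=2\arg w+o(1)$.*

*Proof.* We have $Q'(z)=z^{m-3}(z-1)$, and both $Q(0)$ and $Q(1)$ lie in $[0,\infty)$. Thus $Q$ is an unbranched covering over the simply connected set $\mathbb C\setminus[0,\infty)$. The inverse branch $H:(0,\infty)\to(1,\infty)$ of $Q$ therefore continues to $0<\arg t<2\pi$ and to $-2\pi<\arg t<0$, and it omits the values $0$ and $1$. Put $Z=1/H$.

Near $z=1$, the function $(2Q(z))^{1/2}$ has a univalent branch asymptotic to $z-1$. Near $\infty$, the function $((m-1)Q(z))^{1/(m-1)}$ has a univalent branch asymptotic to $z$. By the identity theorem, their inverses represent $H$ for small and for large $|t|$. Hence
$$H(t)-1\sim(2t)^{1/2}\quad(t\to0),\qquad H(t)\sim((m-1)t)^{1/(m-1)}\quad(t\to\infty).$$
The first representation gives the last assertion. The two asymptotic formulas and compactness give (2.6). ∎

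Define the predicted step
$$
\bar\Delta(\mu)=\frac{\sigma\varepsilon}{\Psi'(\zeta)}=-\frac{a\mu^m}{\kappa d},\qquad d=\begin{cases}\sigma,&m=2,\\ \sigma-\mu,&m\ge3.\end{cases}
$$
We say that an iterate $(\mu,x)$ *has coordinate $t$* if
$$
\mu=\sigma Z(t),\qquad|\arg t|\le3\pi/2,\qquad\|y\|\le h^{1/2}|\bar\Delta(\mu)|. \tag{2.7}
$$

**Lemma 2.3 (Translation).** *For each $\eta\in(0,1/2)$ there is an $L\geq 1$ such that the following holds for QN2 and QN3 and all small $h$. If an iterate has coordinate $t$ with $|t|\ge L|\varepsilon|$, then the next iterate exists and $|\Delta|\le2|\bar\Delta(\mu)|$. Moreover,*
$$
\mu_+=\sigma Z(t_+),\qquad|t_+-t-\varepsilon|\le\eta|\varepsilon|,\qquad\|y_+\|\le h^{1/2}|\bar\Delta(\mu_+)|,
$$
*where $t_+$ is taken on the same sheet as $t$.*

*Proof.* The implied constants below do not depend on $L$, provided $L$ is large. First,
$$
|\bar\Delta(\mu)|\le C\frac{|\varepsilon|}{|t|}\min\{|\mu|,|d|\}\le\frac CL\min\{|\mu|,|d|\}. \tag{2.8}
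$$
For $m\ge3$ this follows from (2.6), by considering $|t|\le1$ and $|t|\ge1$ separately. For $m=2$ it follows from $\zeta=1/t=O(1/L)$.

Let $\Delta=w\bar\Delta(\mu)$ with $|w|\le2$. We claim that the factor multiplying $\Delta$ in (2.4) equals $\kappa d\,(1+O(L^{-1}+h^{1/2}))$. For every $m$ we have $\|y\|=O(h^{1/2}|d|)$. If $m=2$, the other terms are
$$a(\mu+\sigma)+b(\hat\mu-\sigma)+O(h^2),\qquad \mu,\hat\mu=O(h/L),$$
and the claim follows from (2.2). If $m\ge3$, then $b(\hat\mu-\sigma)=\kappa d(1+O(1/L))$ by (2.2) and (2.8). Also $h|\varepsilon|^{1/2}=O(|d|)$ by (2.6), so
$$f[\mu,\sigma]=O(h|\varepsilon|)=O(|\varepsilon|^{1/2}|d|)=O(h^{1/2}|d|).$$
This proves the claim.

Since $|\mu-\sigma|\|y\|=O(h^{1/2}|\mu|^m)$, we obtain
$$
\frac{\varphi(w\bar\Delta(\mu))}{a\mu^m}=1-w+O(L^{-1}+h^{1/2})\qquad(|w|\le2).
$$
By Rouché's theorem there is exactly one zero with $|w|\le2$. It satisfies $w=1+O(L^{-1}+h^{1/2})$, and it is the step taken.

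By (2.8), $\Psi'$ varies by a factor $1+O(1/L)$ on the segment from $\zeta$ to $\zeta_+$. Hence
$$t_+:=\Psi(\zeta_+)=t+\varepsilon\big(1+O(L^{-1}+h^{1/2})\big).$$
The image of the segment lies within distance $3|\varepsilon|$ of $t$, where $Z$ is holomorphic. The identity $Z\circ\Psi=\mathrm{id}$ holds near $\zeta$ and therefore along the segment, so $\zeta_+=Z(t_+)$.

Finally, (2.5) gives $\|y_+\|=O(h|\bar\Delta(\mu)|)=O(h|\bar\Delta(\mu_+)|)$. The lemma follows by choosing $L$ large and then $h$ small. ∎

## 3. Convergence analysis

### 3.1. The first iterations of QN2 and QN3

Lemma 2.3 does not apply at the starting point, so the first iterations need a separate analysis. For $m=2$ they are governed by two scalar recursions.

**Lemma 3.1 (Model recursions).** *Let $\beta\in\mathbb C\setminus\{1\}$ and $\omega_1=1$.*

*(a) Let $\omega_{k+1}$ be a root of largest modulus of $p^2-(\omega_k+1)p+\beta$. There are at most two such sequences. Each satisfies $\omega_k\ne\beta$ for all $k$, and $\omega_k/k\to1$.*

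*(b) Let $\omega_{k+1}=\omega_k+1-\beta/\omega_k$, stopping if $\omega_k=0$. Let $E$ be the set of real $\beta>1$ for which this sequence never exceeds $\beta$. Then $E$ is closed in $(1,\infty)$ and has Lebesgue measure zero in $\mathbb R$. For $\beta\notin E$ we have $\omega_k\notin\{0,-1,\beta\}$ for all $k$, and $\omega_k/k\to1$.*

*Proof.* Both recursions read $\omega_{k+1}=\omega_k+1-\beta/\hat\omega$, with $\hat\omega=\omega_{k+1}$ in (a) and $\hat\omega=\omega_k$ in (b). Hence $|\omega_k|\to\infty$ implies $\omega_k/k\to1$.

*Case $0\le\beta<1$.* If $\omega_k\ge1$, then $\hat\omega$ is real and at least $1$. Thus $\omega_{k+1}\ge\omega_k+1-\beta$, and the assertions follow.

*Case $\beta\notin[0,\infty)$.* Let $\rho^2=-\beta$ with $\operatorname{Re}\rho>0$. With $z_k=\omega_k/\rho$ and $\hat z=\hat\omega/\rho$,
$$z_{k+1}=z_k+1/\rho+1/\hat z,\qquad z_1=1/\rho.$$
Suppose $\operatorname{Re}z_k>0$. In (a), the two candidates for $z_{k+1}$ have product $-1$, and each satisfies
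$$(1-|z|^{-2})\operatorname{Re}z=\operatorname{Re}(z_k+1/\rho)>0.$$
So exactly one has modulus greater than one, and it has positive real part. In both recursions we conclude that $\operatorname{Re}z_{k+1}\ge\operatorname{Re}z_k+\operatorname{Re}(1/\rho)$. The values $\omega=0,-1,\beta$ correspond to $\operatorname{Re}z\le0$ and do not occur.

*Case $\beta>1$, part (a).* Here $\omega_2=1\pm i\sqrt{\beta-1}$. Choose $\rho=\pm i\sqrt\beta$ so that $\operatorname{Re}z_2>0$. The preceding argument shows that all later choices are unique, that $\operatorname{Re}z_k>0$, and that
$$\operatorname{Re}z_{k+1}=\operatorname{Re}z_k+|z_{k+1}|^{-2}\operatorname{Re}z_{k+1}.$$
A bounded subsequence would force $\operatorname{Re}z_k\to\infty$, a contradiction. Thus $|z_k|\to\infty$. For $k\geq 2$ the numbers $\omega_k$ are not real, so they differ from $\beta$.

*Case $\beta>1$, part (b).* Once $\omega_k>\beta$, the sequence increases to infinity. Exceeding $\beta$ is an open condition on $\beta$. It rules out the values $0$, $-1$ and $\beta$, because $-1$ is mapped to the fixed point $\beta$.

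It remains to show that $E$ is a null set. Write $\beta=s^2$ and consider the real rational functions $F_k(s)=-\omega_k/s$. They satisfy
$$F_1=-1/s,\qquad F_{k+1}=F_k-1/s-1/F_k,$$
so they map the upper half-plane into itself. For $k\ge2$ the same is true of
$$R_k(s):=\frac{k-\omega_k}{s}=-\sum_{j<k}\frac1{F_j(s)}.$$
At $s=i$ we have $\omega_j\ge j$. Hence $R_k(i)=ir_k$ with $0<r_k=\sum_{j<k}1/\omega_j\le1+\log k$.

Let $s$ have the standard Cauchy distribution. For $\xi>0$, Poisson's formula shows that $e^{i\xi R_k(s)}$ has expectation $e^{-\xi r_k}$. Thus $R_k(s)$ has the Cauchy distribution with scale $r_k$ (a classical property; cf. [8]). It follows that $R_k/k\to0$ in probability, and almost everywhere along a subsequence. Only countably many $s$ make the recursion stop. So $\omega_k$ exceeds $s^2$ for some $k$, for almost every real $s$. ∎

Fix $\delta\in(0,\pi)$. We call a run *admissible* in the following three cases:

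- the method is QN3;
- the method is QN2, $m=2$, and $\beta:=1-\kappa/a\notin E$;
- the method is QN2, $m\ge3$, and the principal argument of $\varepsilon$ satisfies $|\arg\varepsilon|\le\pi-\delta$.

**Lemma 3.2 (First iterations).** *Assume (A1)–(A3) and let $L_1\ge1$. There is an index $j$ such that every admissible run with $h$ small has the following properties. The iterates exist up to index $j$, and $|\mu_k|\asymp h$ for $k\le j$. Iterate $j$ has a coordinate $t_j$ with $L_1|\varepsilon|\le|t_j|=O(1)$. For some determination $\theta$ of $\arg\varepsilon$,*
$$
|\theta|\le5\pi/4,\qquad|\arg t_j|\le5\pi/4,\qquad|\theta-\arg t_j|\le\pi-\delta/2. \tag{3.1}
$$

*Proof.* In this proof, limits refer to $h\to0$ with $k$ fixed, and constants may depend on $k$.

In the first step, $\varphi(\Delta)=f(\sigma)+\Delta(\tau+O(h))$ for $|\Delta|\le h$. By (A3) and Rouché's theorem there is exactly one zero in this disk, and it is $O(h^m)$. With (2.5) we get
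$$
\mu_1=\sigma+O(h^m),\qquad y_1=O(h^m). \tag{3.2}
$$
Lemma 2.1 with $\hat\mu=\mu_1$ then gives
$$
\ell(\sigma)M'(\mu_1)x_1=ma\sigma^{m-1}(1+O(h)). \tag{3.3}
$$

*Case 1: $m=2$.* By (2.2) and (A2), $\beta=b/a\neq1$ and $\varepsilon=1/(1-\beta)$. Suppose $\zeta_k\to\zeta\ne0$ and $y_k=O(h^2)$, and put $\omega=\beta+(1-\beta)/\zeta$. By (2.4), $\varphi(\sigma w)/(a\sigma^2)$ converges locally uniformly in $w$ to
$$\zeta^2+\zeta(\omega+1)w\quad\text{(QN2)},\qquad \zeta^2+\zeta(\omega+1)w+\beta w^2\quad\text{(QN3)}.$$

Write a zero as $w=-\zeta/p$. For QN2 this gives $p=\omega+1$. For QN3 it gives $p^2-(\omega+1)p+\beta=0$, and the smallest $|w|$ corresponds to the largest $|p|$. The new value $\zeta_+=\zeta(1-1/p)$ corresponds to
$$\omega_+=\beta+(\omega-\beta)\frac p{p-1}=\begin{cases}\omega+1-\beta/\omega&\text{(QN2)},\\ p&\text{(QN3)}.\end{cases}$$
These are the recursions of Lemma 3.1, and $\omega_1=1$ by (3.2). By that lemma, the limit polynomials are nonconstant and the limits $\zeta_+$ are nonzero.

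Hurwitz's theorem and (2.5) now show by induction that, for each fixed $k\ge1$,
$$1/\zeta_k=\varepsilon(\omega_k-\beta)+o(1),\qquad y_k=O(h^2),$$
where $(\omega_k)$ is one of at most two model sequences. Since $\omega_k/k\to1$, we can fix $j$ such that $|\omega_j-\beta|>L_1$ and $|\arg(\omega_j-\beta)|<\pi/4$ for each of them. Take $t_j=1/\zeta_j$ and the principal value of $\theta$. The bound on $y_j$ in (2.7) holds because $|\bar\Delta(\mu_j)|\asymp h$.

*Case 2: QN2 with $m\ge3$.* By (2.4), (3.2) and (3.3), the second step is $\Delta=-(\sigma/m)(1+O(h))$. In view of (2.5), the relations
$$\zeta_k=1-1/m+O(h),\qquad y_k=O(h^k)$$
hold for $k=2$. Suppose they hold for some $k$ with $2\le k<m$. In (2.4), the factor multiplying $\Delta$ has modulus $\asymp h$ because $b\neq0$, and the remaining terms are $O(h^{k+1})$. Hence $\Delta=O(h^k)$, and (2.5) gives $y_{k+1}=O(h^{k+1})$. The relations therefore hold up to $k=m$.

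Take $j=m$. Then $t_j=\Psi(\zeta_m)$ tends to the positive number $\Psi(1-1/m)$, whereas $\varepsilon\to0$. Also $|\bar\Delta(\mu_m)|\asymp h^{m-1}$, so (2.7) holds. Admissibility gives (3.1) with the principal value of $\theta$.

*Case 3: QN3 with $m\ge3$.* Let $A^2=\varepsilon$ and write $\mu_k=\sigma(1-As_k)$. Then $b\sigma^2A^2=-a\sigma^m$ and $|\sigma A|\asymp h^{m/2}$. By (3.2), $s_1\to0$.

Suppose $s_k\to s$ and $y_k=O(h^m)$. Put $\Delta=-\sigma A(s_+-s_k)$. Then (2.4) gives
$$
\varphi(\Delta)/(a\sigma^m)\to1-s_+(s_+-s) \tag{3.4}
$$
locally uniformly in $s_+$. For bounded $s_+$, (2.5) gives $y_{k+1}=O(h^m)$.

For $k=1$ the limit has the zeros $\pm1$. By Hurwitz's theorem, the two smallest zeros of $\varphi$ are $\Delta_\pm=\mp\sigma A(1+o(1))$. Choose the sign of $A$ so that $\Delta_+$ is the step taken. Then $|\Delta_+|\le|\Delta_-|$, and we show that this restricts $\arg A$.

We have $\varphi[\Delta_+,\Delta_-]=0$ and $\varphi''(0)/2=b+O(h)$, while $\varphi'(0)$ is given by (3.3). Taylor expansion yields
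$$ma\sigma^{m-1}(1+O(h))+(b+O(h))(\Delta_++\Delta_-)+O(h^m)=0.$$
Thus $\Delta_++\Delta_-=m\sigma A^2(1+O(h))$, and
$$
0\le|\Delta_-|^2-|\Delta_+|^2=\operatorname{Re}\Big((\Delta_-+\Delta_+)\overline{(\Delta_--\Delta_+)}\Big)=2mh^2|A|^2\operatorname{Re}\big(A(1+o(1))\big).
$$
Consequently $|\arg A|\le\pi/2+o(1)$.

For $s>0$, the zero of the limit in (3.4) nearest to $s$ is unique and equals $(s+\sqrt{s^2+4})/2$. By induction, $s_k\to s_k^*$, where $s_2^*=1$ and $s_{k+1}^*$ is obtained from $s_k^*$ by this formula. Since $(s_{k+1}^*)^2\ge(s_k^*)^2+1$, we can fix $j$ with $(s_j^*)^2>2L_1$.

Lemma 2.2 now gives $\zeta_j=Z(t_j)$ with
$$|t_j|\sim|\varepsilon|(s_j^*)^2/2,\qquad\arg t_j=2\arg A+o(1).$$
So (3.1) holds with $\theta=2\arg A$. Finally, $|\bar\Delta(\mu_j)|\asymp h^{m/2}$ and $y_j=O(h^m)$, which gives (2.7). ∎

### 3.2. Convergence rate of QN2 and QN3

We can now prove the main result.

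**Theorem 3.3 (Convergence and exact rate).** *Assume (A1)–(A3) and fix $\delta\in(0,\pi)$. There are $h_0>0$ and $C\ge1$, depending only on $M,\lambda,c,x_0$ and $\delta$, with the following property. Every admissible run with $0<h=|\sigma-\lambda|<h_0$, and in particular every such run of QN3, is well defined and converges to $(\lambda,v)$. For all $k\ge0$,*
$$
\frac{C^{-1}h}{(1+kh^{m-2})^{1/(m-1)}}\le|\mu_k-\lambda|\le\frac{Ch}{(1+kh^{m-2})^{1/(m-1)}}. \tag{3.5}
$$
*For fixed $\sigma$ and $k\to\infty$,*
$$
k(\mu_k-\lambda)^{m-1}\to\frac{u^HM(\sigma)v_1}{(m-1)a}\ne0, \tag{3.6}
$$
*and*
$$
x_k-v=(\mu_k-\lambda)v_1+O(|\mu_k-\lambda|^2),\qquad\|M(\mu_k)x_k\|\asymp k^{-m/(m-1)}. \tag{3.7}
$$

*Proof.* Let $\eta=\sin(\delta/8)$, take $L$ from Lemma 2.3, and apply Lemma 3.2 with $L_1=L/\eta$. Let $\mathcal K$ be the sector between the arguments $\theta$ and $\arg t_j$, widened by $\delta/8$ on each side. By (3.1), it lies in $|\arg t|\le3\pi/2$ and has opening at most $\pi-\delta/4$. It can therefore be identified with a convex cone in the plane.

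The cone contains $t_j$ and every number within distance $\eta|\varepsilon|$ of $\varepsilon$. So the points $t_k$ produced by Lemma 2.3 stay in $\mathcal K$. The projection of any $t\in\mathcal K$ on the bisector of $\mathcal K$ is at least $\eta|t|$. Hence
$$
\eta\Big(|t_j|+\tfrac12(k-j)|\varepsilon|\Big)\le|t_k|\le|t_j|+2(k-j)|\varepsilon|. \tag{3.8}
$$
In particular $|t_k|\ge L|\varepsilon|$. By induction, Lemma 2.3 applies for all $k\ge j$.

The quantities $j$, $|t_j|$ and $|\varepsilon|\asymp h^{m-2}$ are bounded, so (3.8) gives $1+|t_k|\asymp1+kh^{m-2}$. For $k\ge j$, (3.5) now follows from $\mu_k=\sigma Z(t_k)$, using (2.6) if $m\geq 3$ and $Z(t)=1/t$ if $m=2$. For $k<j$ it follows from $|\mu_k|\asymp h$.

Now fix $\sigma$ and let $k\to\infty$, so that constants may depend on $\sigma$. Since $\mu_k\to0$, we have $\bar\Delta(\mu_k)=O(|\mu_k|^m)$. Hence $y_k$ and $\mu_{k+1}-\mu_k$ are $O(|\mu_k|^m)$, which gives the first part of (3.7). Using $u^HM(0)=0$ and (2.2), we find
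$$
u^HM(\mu_k)x_k=f(\mu_k)+u^HM(\mu_k)y_k=a\mu_k^m(1+O(\mu_k)),\qquad u^Hq_k=O(\mu_k). \tag{3.9}
$$

Put $\gamma=u^HM(\sigma)v_1$. It equals $\kappa\sigma+O(h^2)$ as $h\to0$, so it is nonzero if $h_0$ is small. Define
$$\xi_k=u^HM(\sigma)(x_k-v)=\gamma\mu_k(1+O(\mu_k)).$$
Multiplying the first block row of (1.1) by $u^H$ and using (3.9) gives
$$\xi_{k+1}=\xi_k-a\gamma^{-m}\xi_k^m(1+o(1)).$$
Therefore $\xi_{k+1}^{1-m}-\xi_k^{1-m}\to(m-1)a\gamma^{-m}$. Summation yields $k\xi_k^{m-1}\to\gamma^m/((m-1)a)$, which is (3.6).

Finally, the residual $f(\mu_k)e+M(\mu_k)y_k$ is $O(|\mu_k|^m)$, and (3.9) gives the matching lower bound. This proves the second part of (3.7). ∎

The limit in (3.6) depends neither on the method nor on $x_0$. This gives the counterpart of [5, Corollary 3.3].

**Corollary 3.4 (Equivalence of QN2 and QN3).** *If Theorem 3.3 applies to runs of QN2 and QN3 with the same shift, then the ratio of their eigenvalue errors $|\mu_k-\lambda|$ tends to one.*

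### 3.3. Convergence rate of QN1

QN1 is a chord method, so sublinear convergence is to be expected from [2]. The reformulation above provides the constant needed to compare it with the other two methods.

**Theorem 3.5 (Convergence of QN1).** *Assume (A1) and (A3), and fix $\delta\in(0,\pi)$. If $h>0$ is sufficiently small and $|\arg(a(\sigma-\lambda)^{m-1}/\tau)|\le\pi-\delta$, then QN1 converges to $(\lambda,v)$, and*
$$
k(\mu_k-\lambda)^{m-1}\to\frac{u^HM(\sigma)v_1+u^HM'(\sigma)x_0}{(m-1)a}.
$$

*Proof.* The first step is that of QN2, and (3.2) was derived without (A2). With $q=M'(\sigma)x_0$, the elimination in Section 2.2 gives
$$f(\mu)+\ell(\sigma)(M(\mu)-M(\sigma))y+\Delta\,\ell(\sigma)q=0,$$
$$y_+=G(\sigma)(M(\sigma)-M(\mu))y-\Delta\, G(\sigma)q+V(\mu)-V(\mu_+).$$

Let $t_k=\zeta_k^{1-m}$ and $\eta=\sin(\delta/8)$. Suppose $|t_k|\ge\eta/2$ and $\|y_k\|\le K|\mu_k|^m$, as is true for $k=1$ if $K\ge1$ is large. If $Kh$ is small, then
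$$\Delta=-\frac a\tau\mu_k^m(1+O(Kh)),\qquad\|y_{k+1}\|\le C(1+Kh)|\mu_{k+1}|^m,$$
with $C$ independent of $K$. Fix $K\ge2C$ and take $h$ small. The bound on $y_k$ is then preserved, and
$$t_{k+1}=t_k+(m-1)\frac{a\sigma^{m-1}}\tau(1+O(h)),\qquad t_1=1+O(h).$$
The cone argument leading to (3.8) shows that $|t_k|\ge\eta/2$ for all $k$ and that $|t_k|\to\infty$. This proves convergence.

The limit follows as in Theorem 3.3, with $\xi_k=u^HM(\sigma)(x_k-v)+\mu_ku^Hq$. The constant $\gamma$ is replaced by $\gamma+u^Hq=\tau+O(h)\neq0$. ∎

### 3.4. Convergence at simple and semisimple eigenvalues

We now drop (A1)–(A3) and let $\lambda$ be simple or semisimple. By Keldysh's theorem,
$$M(z)^{-1}=\frac{\Pi}{z-\lambda}+R(z)$$
with $R$ holomorphic near $\lambda$. Comparing coefficients in $M^{-1}M=MM^{-1}=I$ gives $\Pi M(\lambda)=M(\lambda)\Pi=0$. It also shows that
$$P:=\Pi M'(\lambda)=I-R(\lambda)M(\lambda)$$
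is a projector onto $\ker M(\lambda)$. Linear convergence is the behavior found in [5, 6, 10]. The point of the next statement is that it assumes neither convergence nor an accurate $x_0$.

**Theorem 3.6 (Semisimple eigenvalues).** *Suppose $c^HPx_0\ne0$. For sufficiently small $h>0$, each of QN2 and QN3 converges to an eigenpair $(\lambda,v_\infty)$ with $v_\infty=Px_0/(c^HPx_0)+O(h)$. For a constant $C$ independent of $\sigma$ and $k$,*
$$|\mu_k-\lambda|+\|x_k-v_\infty\|\le(Ch)^{k-1}\qquad(k\ge2).$$

*Proof.* In this proof let $y=(I-P)x$. We have
$$M(\sigma)^{-1}M(0)x=y+O(h\|y\|),\qquad\sigma M(\sigma)^{-1}M'(0)=P+O(h),$$
$$M(\mu)+\Delta D=M(0)+\mu_+M'(0)+O(|\mu|^2+|\mu_+|^2).$$
For bounded $x$, $\zeta$ and $\zeta_+$, the first block row of (1.1) therefore gives
$$x_+=(1-\zeta_+)Px+O\big(h(\|y\|+|\zeta|^2+|\zeta_+|)\big).$$
The condition $c^Hx_+=1$ becomes
$$\zeta_+c^HPx+c^Hy=O\big(h(\|y\|+|\zeta|^2+|\zeta_+|)\big).$$
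Suppose $|c^HPx|$ is bounded away from zero. Rouché's theorem on a sufficiently large fixed disk gives a unique solution $\zeta_+$ there, and it is the solution nearest to $\zeta$. It satisfies
$$
|\zeta_+|+\|x_+-x\|\le C(\|y\|+h|\zeta|^2),\qquad\|y_+\|\le Ch(\|y\|+|\zeta|^2). \tag{3.10}
$$

The first step gives $\zeta_1=O(1)$ and $x_1=Px_0/(c^HPx_0)+O(h)$. By (3.10), each of $\zeta_2$, $y_2$ and $x_2-x_1$ is $O(h)$.

Put $N_k=\|y_k\|+|\zeta_k|^2$. Then $N_2=O(h)$, and (3.10) gives $N_{k+1}\le C(h+N_k)N_k$. By induction, $N_k\le(Ch)^{k-1}$ for a larger $C$. The conditions for (3.10) persist, since $c^HPx_k=1+O(h)$ and $\sum_{k\ge2}\|x_{k+1}-x_k\|=O(h)$. The assertions follow from $|\mu_{k+1}|\le ChN_k$, $\|x_{k+1}-x_k\|\le CN_k$ and $y_k\to0$. ∎

## 4. Interpretation of the convergence rates

### 4.1. Iteration counts and the choice of shift

Solving (3.5) for $k$ gives the cost of reaching a prescribed accuracy.

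**Corollary 4.1 (Iteration count).** *In the setting of Theorem 3.3, let $0<\mathrm{tol}\le h/(2C)$. The first index $k$ with $|\mu_k-\lambda|\le\mathrm{tol}$ satisfies*
$$k\asymp h/\mathrm{tol}^{\,m-1},$$
*uniformly in $\sigma$ and $\mathrm{tol}$.*

For a fixed absolute tolerance, a closer shift therefore helps. For relative accuracy the effect is reversed when $m\ge3$. Reducing the initial error by a fixed factor of at least $2C$ takes on the order of $h^{2-m}$ steps, and this number grows as the shift improves.

When Theorems 3.3 and 3.5 both apply, the ratio of the iteration count of QN1 to that of QN2 or QN3 tends, as $\mathrm{tol}\to0$, to
$$\left|1+\frac{u^HM'(\sigma)x_0}{u^HM(\sigma)v_1}\right|=\frac{|\tau|}{|\kappa|\,h}(1+O(h)).$$
This quantifies, at defective eigenvalues, the disadvantage of QN1 reported in [5].

### 4.2. The role of the assumptions

**Remark 4.2 (Genericity).** Suppose (A1) holds with $\lambda=0$ and $n\ge2$. The problem $(I+zB_1)M(z)(I+zB_2)$ has the same $m$, $u$, $v$ and $a$. Its coefficient $b$ is
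$$b+u^HB_1M'(0)v+u^HM'(0)B_2v+u^HB_1M(0)B_2v.$$
Since $M(0)\ne0$, this is a nonconstant polynomial in the entries of $B_1$ and $B_2$. By (2.2), condition (A2) holds for almost all $B_1,B_2$. Given (A2), condition (A3) excludes only a proper affine subspace of $\{x:c^Hx=1\}$, because $c^Hv_1=0$.

**Remark 4.3 (Linear problems).** Let $M(z)=zI-J$, where $J$ is a nilpotent Jordan block of size $m$, and assume (A3). Both QN2 and QN3 reduce to inverse iteration, with
$$\sigma-\mu_{k+1}=\pi_k/\pi_{k+1},\qquad\pi_k=c^HM(\sigma)^{-k}x_0,$$
provided no $\pi_k$ vanishes. Since $\sigma^k\pi_k$ is a polynomial in $k$ of degree $m-1$, we obtain the classical rate $\mu_k\sim(m-1)\sigma/k$.

For $m=2$ this agrees with (3.6). For $m\ge3$ we have $\kappa=0$ and a different exponent, so (A2) cannot be omitted. By Remark 4.2, arbitrarily small nonlinear perturbations that preserve the Jordan structure change the order from $1/k$ to $k^{-1/(m-1)}$ for sufficiently close shifts.

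**Remark 4.4 (Excluded shifts).** Let all data be real, $m$ odd and $\varepsilon<0$. The QN2 iterates are then real, so $k(\mu_k-\lambda)^{m-1}\ge0$. However, the right-hand side of (3.6) equals
$$\frac{(\sigma-\lambda)^{m-1}}{(m-1)\varepsilon}(1+O(h))<0.$$
Thus (3.6) fails for QN2 at these shifts. It still holds for QN3, whose iterates leave the real axis.

Finally, convergence itself can fail when there is more than one Jordan chain.

**Proposition 4.5 (A counterexample).** *Let $m\ge2$ and*
$$
M(z)=\begin{bmatrix}N(z)&0\\0&N(z)\end{bmatrix},\qquad N(z)=\begin{bmatrix}1&z\\z&z^2-\frac12z^m\end{bmatrix}.
$$
*Let $X_k\in\mathbb C^{2\times2}$ have the two halves of $x_k$ as its columns. Suppose $0<|\sigma|\le1$ and $\det X_0\ne0$. Then, for any $c$ with $c^Hx_0=1$, QN3 does not converge to an eigenpair. Neither does QN2, unless $\mu_k=\sigma$ for some $k\ge1$.*

*Proof.* Since $\det N(z)=-z^m/2$, the only eigenvalue is $0$. Three entries of $N$ are affine in $z$, so for both methods (1.1) gives
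$$
X_{k+1}=N(\sigma)^{-1}\begin{bmatrix}0&\sigma-\mu_{k+1}\\ \sigma-\mu_{k+1}&*\end{bmatrix}X_k,
\qquad
\det X_{k+1}=\frac{2(\sigma-\mu_{k+1})^2}{\sigma^m}\det X_k.
$$
For QN3 we always have $\mu_{k+1}\ne\sigma$, because $c^HM(\sigma)^{-1}M(\sigma)x_k=1$. Under the stated conditions, $\det X_k$ is therefore never zero. If $\mu_k\to0$, then
$$|\det X_{k+1}/\det X_k|\to2|\sigma|^{2-m}\ge2,$$
so $x_k$ is unbounded. ∎

## 5. Conclusions

For sufficiently close shifts, we have replaced the assumption of convergence in [5] by a proof, both at semisimple eigenvalues and at generic eigenvalues with a single Jordan chain of any length $m$. In the defective case, residual inverse iteration and the admissible runs of QN2 have error of exact order $k^{-1/(m-1)}$, with the same explicit constant. For $m\ge3$, the linear eigenvalue problem gives a misleadingly fast prediction.

Some cases remain open. We do not classify the behavior when $\kappa=0$, or that of QN2 in the runs that are not admissible. Our proof gives no practical estimate of $h_0$. For defective eigenvalues with several Jordan chains, Proposition 4.5 rules out a general convergence theorem, but it does not identify the problems for which the methods still converge.

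## References

[1] A. L. Andrew, K. E. Chu and P. Lancaster, *On the numerical solution of nonlinear eigenvalue problems*, Computing 55 (1995).

[2] D. W. Decker and C. T. Kelley, *Sublinear convergence of the chord method at singular points*, Numer. Math. 42 (1983).

[3] C. Effenberger and D. Kressner, *On the residual inverse iteration for nonlinear eigenvalue problems admitting a Rayleigh functional*, MATHICSE Technical Report 03.2014, EPFL, 2014.

[4] E. Jarlebring, *Broyden's method for nonlinear eigenproblems*, SIAM J. Sci. Comput. 41 (2019); arXiv:1802.07322.

[5] E. Jarlebring, A. Koskela and G. Mele, *Disguised and new quasi-Newton methods for nonlinear eigenvalue problems*, arXiv:1702.08492, 2017.

[6] E. Jarlebring and W. Michiels, *Analyzing the convergence factor of residual inverse iteration*, BIT 51 (2011).

[7] D. Kressner, Y. Liu, J. E. Roman, M. Shao and N. Shao, *Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems*, arXiv:2606.13357, 2026.

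[8] G. Letac, *Which functions preserve Cauchy laws?*, Proc. Amer. Math. Soc. 67 (1977).

[9] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.

[10] A. Neumaier, *Residual inverse iteration for the nonlinear eigenvalue problem*, SIAM J. Numer. Anal. 22 (1985).

[11] D. B. Szyld and F. Xue, *Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems. I. Classical algorithms*, Numer. Math. 129 (2015).
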